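# Universal Contexts and Strong Equivalence for Higher-Order Logic Programs with Individuals and Nested Implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Chatziagapis, Kostopoulos and Rondogiannis recently characterized strong equivalence of higher-order logic programs as equality of their here-and-there models. Their language has only a Boolean base type, so all its domains are finite. Their separating context tabulates a countermodel and can have non-elementary size. We strengthen and extend this theorem. For every finite signature we construct in polynomial time *one* normal program, with linearly many rules, that separates *every* two programs over the signature that have different models. The result covers individuals, arbitrary formulas as rule bodies, and a fixed universe of any cardinality, provided that relations are continuous in the justification ordering. On finite universes this is the original semantics. The proviso cannot be dropped: with merely monotonic relations, over every infinite universe there are two second-order programs with different models that no normal program separates. In that semantics we characterize equivalence in normal contexts for normal programs of order at most two, and we recover the theorem at all orders by admitting universal quantifiers in contexts. We also characterize strong equivalence of arbitrary higher-order theories relative to an interface.

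**Keywords:** Higher-Order Logic Programming, Equilibrium Logic, Strong Equivalence.

## 1 Introduction

Two logic programs are *strongly equivalent* if either can replace the other inside any larger program without changing its answer sets. Building on the equilibrium logic of Pearce (1996), Lifschitz et al. (2001) showed that for propositional programs this is equivalence in the logic of here-and-there (HT). The result was later extended to first-order theories (Lifschitz et al. 2007) and to contexts over a restricted vocabulary (Woltran 2004; Eiter et al. 2007).

Higher-order answer set programming (Bogaerts et al. 2024) is far more expressive than its first-order counterpart (Charalambidis et al. 2025). Charalambidis et al. (2026) gave it an equilibrium semantics, for a language $\mathcal{HOL}$ whose types denote *justification-monotonic* three-valued relations. Their main result (Theorem 5.1 there) says that two $\mathcal{HOL}$ programs are strongly equivalent exactly when their models coincide. To our knowledge it is the only result of its kind for higher-order programs. However, $\mathcal{HOL}$ has neither individuals nor nested implications, and its authors leave both extensions for future work. Their proof writes a countermodel into the context, one rule for each tuple on which it is not false. The size of that context has no elementary bound in the length of the types, and over an infinite universe it would not be a finite program.

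Can a short context do the same work, and does the characterization survive over infinite universes? We answer both questions by letting the context *guess* a two-valued code of the countermodel and decode it with a fixed library of rules. Our contributions are the following.

- We extend the semantics to individuals and arbitrary formulas, using relations that are *continuous* in the justification ordering. On finite universes, and on $\mathcal{HOL}$, continuity is the same as monotonicity. One stratified program then decodes all relations of a given type from two-valued codes (Theorem 4.1).

- For every finite signature $\Sigma$ we construct a *universal context* $\mathsf U_\Sigma$, a normal program with linearly many rules. In the continuous semantics, over any universe, two programs over $\Sigma$ with arbitrary rule bodies are strongly equivalent iff they agree in the single context $\mathsf U_\Sigma$, iff they have the same models (Theorem 5.1). This contains the theorem of Charalambidis et al. (2026), and strengthens it already for $\mathcal{HOL}$.

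- For arbitrary theories, equality of models is no longer necessary for strong equivalence. We give the exact criterion, also when some predicates are closed to the context, again with a single context (Theorem 5.2).

- With monotonic relations and normal contexts, the characterization *fails* over every infinite universe, already at order two (Theorem 6.2). For normal programs up to that order, the correct criterion is equality of the continuous models (Theorem 6.1). Universal quantifiers in contexts restore the original criterion at all orders (Theorem 6.3).

Several ingredients are borrowed. Separating programs by facts and a loop is the method of Lifschitz et al. (2001). Lifschitz et al. (2007) store a first-order countermodel in additional two-valued predicates, and Woltran (2004) reduces propositional relativized equivalence to ordinary equivalence. From Charalambidis et al. (2026) we take the ideas of passing the intermediate truth value as an extra argument, and of extracting it from a non-total argument. Compact elements were used in higher-order logic programming by Charalambidis et al. (2013). The new ingredient is a decoding that is uniform in the relation and in the universe, at every type. Proofs are in the appendices and use only elementary domain theory.

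## 2 $\mathcal{HOL}$ with Individuals and Nested Implications

In this section we add to $\mathcal{HOL}$ a base type $\iota$ of individuals, together with the usual connectives and quantifiers.

**Definition 2.1.** *Types* $\rho$ and *predicate types* $\pi$ are given by
$$\rho:=\iota\mid\pi,\qquad \pi:=o\mid(\rho\to\pi).$$
Each predicate type has the form $\rho_1\to\cdots\to\rho_n\to o$ with $n\ge0$, abbreviated $\vec\rho\to o$. The *order* of $\iota$ and $o$ is $0$. For $n\geq1$, the order of $\vec\rho\to o$ is one more than the largest order of a $\rho_i$.

**Definition 2.2.** There are infinitely many variables of each type and predicate constants of each predicate type. *Expressions* are built by typed application from these, from first-order terms of type $\iota$, and from equations $t\approx t'$ between such terms, of type $o$. *Formulas* are built from $\bot$ and expressions of type $o$ with $\wedge$, $\vee$, $\supset$, and quantifiers $\forall,\exists$ over variables of any type. We write ${\sim}\varphi$ for $\varphi\supset\bot$. A *theory* is a finite set of closed formulas.

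**Definition 2.3.** A *rule* has the form $p\,\vec R\leftarrow B$, where $p$ is a predicate constant, $\vec R$ lists distinct variables, $p\,\vec R$ has type $o$, and $B$ is a formula. It stands for the universal closure of $B\supset p\,\vec R$. The free variables of $B$ outside $\vec R$ are *local*. A *nested program* is a finite set of rules. It is *normal* if each body is a possibly empty conjunction of literals $E$ and ${\sim}E$, with $E$ an expression.

The $\mathcal{HOL}$ programs are the normal programs in which $\iota$ does not occur. For $k\ge1$, a program has *order at most $k$* if its predicate constants have order at most $k$ and its variables have order less than $k$.

A *signature* $\Sigma$ is a finite set of predicate constants, and $\|\Sigma\|$ is one plus the total length of their types. A theory is *over* $\Sigma$ if all its predicate constants are in $\Sigma$.

## 3 Equilibrium Semantics over Arbitrary Universes

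We fix a *universe*: a nonempty set $D$ with an interpretation of the individual constants and function symbols, for example a Herbrand universe. The truth values are $\mathbf f<\mathbf t^*<\mathbf t$. The *justification ordering* $\preceq$ has the single strict pair $\mathbf t^*\prec\mathbf t$.

**Definition 3.1.** Let $[\![\iota]\!]=D$, with $\preceq$ the identity, and let $[\![o]\!]=\{\mathbf f,\mathbf t^*,\mathbf t\}$.

- In the *monotone semantics*, $[\![\rho\to\pi]\!]$ consists of the $\preceq$-monotonic functions from $[\![\rho]\!]$ to $[\![\pi]\!]$.
- In the *continuous semantics*, it consists of the $\preceq$-monotonic functions that preserve least upper bounds of $\preceq$-directed sets.

Both $\preceq$ and $\le$ are extended to functions pointwise.

A finite directed set has a greatest element. So the two semantics coincide when $D$ is finite, and on the types of $\mathcal{HOL}$ both give the domains of Charalambidis et al. (2026). **Until Section 6 we use the continuous semantics**, unless stated otherwise.

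An *interpretation* assigns to each predicate constant an element of its type, and a *state* does the same for variables. A $\Sigma$-interpretation covers only the constants in $\Sigma$. Application denotes application, $\approx$ denotes two-valued identity, and $\bot$ denotes $\mathbf f$. Conjunction and $\forall$ denote $\le$-minima, and disjunction and $\exists$ denote $\le$-maxima. The value of $x\supset y$ is $\mathbf t$ if $x\le y$, and $y$ otherwise. A *model* of a theory gives all its formulas the value $\mathbf t$. For a rule, this means that body $\le$ head in every state.

**Definition 3.2.** Every individual is *total*. A relation $d$ of type $\vec\rho\to o$ is *total* if $d\,\vec r\neq\mathbf t^*$ for all tuples $\vec r$ of total elements. An *equilibrium model* is a $\preceq$-minimal model all of whose relations are total.

For a relation $d$, put
$$\mathrm{Pos}(d)=\{\vec r: d\,\vec r\ne\mathbf f\},\qquad \mathrm{True}(d)=\{\vec r: d\,\vec r=\mathbf t\}.$$
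Truth values are treated as relations on the empty tuple. The *collapse* $\widehat d$ is obtained by changing every output $\mathbf t^*$ of $d$ to $\mathbf t$. An individual is its own collapse. We call $d$ *crisp* if $d=\widehat d$, and we call $d,e$ *similar*, written $d\simeq e$, if $\widehat d=\widehat e$. These notions extend componentwise to tuples, states and interpretations. Crisp elements are total. The *support* $\mathrm{supp}(d)$ is the set of crisp tuples in $\mathrm{Pos}(d)$.

The *cone* of $\vec a$ is ${\uparrow}\vec a=\{\vec r:\vec a\preceq\vec r\}$. A set is *open* if it is upward closed and meets every directed set whose least upper bound it contains.

**Definition 3.3.** Every individual is *compact*. A relation $d$ is *compact* if $\mathrm{True}(d)$ is a finite union of cones of tuples of compact elements.

Note that $\mathrm{Pos}(d)$ is unrestricted in this definition.

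**Lemma 3.1.** *The following hold. Parts (a)–(c) also hold in the monotone semantics, reading "open" as "upward closed" and "continuous" as "monotonic".*

*(a) A function $d$ from argument tuples to truth values is in $[\![\pi]\!]$ iff $\mathrm{Pos}(d)$ is a union of similarity classes and $\mathrm{True}(d)$ is open. Moreover, $d\preceq e$ iff $\mathrm{Pos}(d)=\mathrm{Pos}(e)$ and $\mathrm{True}(d)\subseteq\mathrm{True}(e)$. Hence $[\![\pi]\!]$ is closed under collapse and arbitrary pointwise maxima, and every set $S$ of crisp tuples is the support of a crisp relation $\chi(S)$.*

*(b) Whether a formula has value $\mathbf f$ depends only on the similarity classes of the interpretation and the state.*

*(c) If a formula uses $\supset$ only in negations, its value is $\preceq$-monotonic in the interpretation and the state. The value of a normal body is continuous in the state.*

*(d) Every open set of tuples is the union of the cones of its compact members.*

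By (c), a body that uses $\supset$ only in negations attains its maximum over the local variables at *crisp* values. We use this fact throughout.

We also need a simple class of stratified programs.

**Definition 3.4.** A normal program is *layered* if its predicate constants can be listed as $q_1,\dots,q_m$ so that the rules for $q_i$ mention only $q_1,\dots,q_i$, and $q_i$ occurs in their bodies only as the leftmost symbol of a positive literal.

The *canonical interpretation* $\mathcal A$ of these constants is defined one constant at a time. Let $q_i^0$ be everywhere $\mathbf f$. Let $q_i^{j+1}\,\vec d$ be the maximum, over the rules for $q_i$ and the values of their local variables, of the body at $\vec d$. Here $q_i$ is read as $q_i^j$, earlier constants are read as in $\mathcal A$, and an empty maximum is $\mathbf f$. Then $\mathcal A(q_i)$ is the pointwise maximum of the *stages* $q_i^j$, $j\in\mathbb N$.

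**Lemma 3.2.** *In either semantics, $\mathcal A$ is a total, $\preceq$-minimal model of the layered program, on the constants of that program.*

## 4 Two Uniform Definability Theorems

The definability theorems of Charalambidis et al. (2026) assign a program to each relation. In this section one program serves all relations of a type, and the relation is supplied as a crisp parameter.

**Definition 4.1.** A *code* for $\iota$ is an individual. A code for $\pi=\vec\rho\to o$ is a pair $(c,h)$ of elements of types $\pi$ and $\pi^\circ$. Here $\pi^\circ$ is the type of relations that take one code for each $\rho_i$, a pair being passed as two consecutive arguments.

For instance, $o^\circ=o$ and $(o\to o)^\circ=o\to o\to o$. The first component of a code will record $\mathrm{Pos}(d)$. The second will list codes of compact tuples whose cones make up $\mathrm{True}(d)$.

Let $\mathrm{Arg}(\Sigma)$ be the least set of types that contains every $\rho_i$ whenever $\vec\rho\to o$ belongs to it or is the type of a member of $\Sigma$. In the rules for a type $\vec\rho\to o$, the symbol $K_i$ stands for the one or two variables holding a code for $\rho_i$, and $\vec K$ for their concatenation. We use two abbreviations:

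- $\langle K_i\rangle_U$ is $K_i$ if $\rho_i=\iota$, and $(\mathtt{dec}_{\rho_i}\,U\,K_i)$ otherwise. The sequence of these expressions is $\langle\vec K\rangle_U$.
- $\mathrm{Above}(U,\vec K,\vec R)$ is the conjunction of the atoms $\mathtt{above}_{\rho_i}\,U\,K_i\,R_i$.

**Definition 4.2.** The *library* $\mathsf L_\Sigma$ uses only fresh constants. It contains
$$\mathtt{neg}\,X\leftarrow{\sim}X,\qquad \mathtt{nn}\,X\leftarrow{\sim}(\mathtt{neg}\,X),$$
and, if $\iota\in\mathrm{Arg}(\Sigma)$,
$$\mathtt{same}_\iota\,X\,Y\leftarrow X\approx Y,\qquad \mathtt{above}_\iota\,U\,K\,R\leftarrow K\approx R.$$
For each predicate type $\pi\in\mathrm{Arg}(\Sigma)$ and each $\sigma\in\{\pi,\pi^\circ\}$ it contains
$$\begin{aligned}
\mathtt{diff}_\sigma\,X\,Y&\leftarrow X\,\vec Z,\ {\sim}(Y\,\vec Z)\\
\mathtt{same}_\sigma\,X\,Y&\leftarrow{\sim}(\mathtt{diff}_\sigma\,X\,Y),\ {\sim}(\mathtt{diff}_\sigma\,Y\,X)\\
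\mathtt{some}_\pi\,H&\leftarrow H\,\vec K\\
\mathtt{del}_\pi\,H\,\vec Z\,\vec Z'&\leftarrow H\,\vec Z',\ {\sim}(\mathtt{same}\,Z_j\,Z'_j)\\
\mathtt{dec}_\pi\,U\,C\,H\,\vec R&\leftarrow\mathtt{nn}(C\,\vec R),\ U\\
\mathtt{dec}_\pi\,U\,C\,H\,\vec R&\leftarrow\mathtt{nn}(C\,\vec R),\ \mathtt{nn}(H\,\vec K),\ \mathrm{Above}(U,\vec K,\vec R)\\
\mathtt{above}_\pi\,U\,C\,H\,R&\leftarrow\mathtt{same}_\pi\,C\,R,\ {\sim}(\mathtt{some}_\pi\,H)\\
\mathtt{above}_\pi\,U\,C\,H\,R&\leftarrow R\,\langle\vec K\rangle_U,\ \mathtt{above}_\pi\,U\,C\,(\mathtt{del}_\pi\,H\,\vec K)\,R.
\end{aligned}$$
Here $U:o$, $C:\pi$ and $H:\pi^\circ$. There is one rule for $\mathtt{del}_\pi$ for each argument position $j$ of $\pi^\circ$, with $\mathtt{same}$ taken at the type of $Z_j$.

The last two rules test $R$ on the tuples listed in $H$, deleting them one at a time. The library is layered: list the helper constants first, and then $\mathtt{dec}_\pi$ and $\mathtt{above}_\pi$ by increasing length of $\pi$. When a library constant or an abbreviation is applied to semantic values, it is read in the canonical interpretation.

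**Theorem 4.1.** *Let $D$ be any universe and $\rho\in\mathrm{Arg}(\Sigma)$. In the continuous semantics, every $d\in[\![\rho]\!]$ has a crisp code $\ulcorner d\urcorner$ such that:*

1. *$\langle\ulcorner d\urcorner\rangle_{\mathbf t^*}=d$;*
2. *if $d$ is compact, then for all $r\in[\![\rho]\!]$ we have $\mathtt{above}_\rho\,\mathbf t^*\,\ulcorner d\urcorner\,r=\mathbf t$ iff $d\preceq r$.*

We fix such codes, and code tuples componentwise.

**Example 4.1.** The codes of $\mathbf f,\mathbf t^*,\mathbf t$ are $(\mathbf f,\mathbf f)$, $(\mathbf t,\mathbf f)$, $(\mathbf t,\mathbf t)$. The relation $\ell=\{(\mathbf f,\mathbf t),(\mathbf t^*,\mathbf t^*),(\mathbf t,\mathbf t)\}$ is never false, and $\mathrm{True}(\ell)={\uparrow}\mathbf f\cup{\uparrow}\mathbf t$. Its code consists of the constantly true relation and $\chi(\{(\mathbf f,\mathbf f),(\mathbf t,\mathbf t)\})$. □

Over a finite universe, total relations can be decoded without being given $\mathbf t^*$.

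**Theorem 4.2.** *There is a layered program $\mathsf L^+_\Sigma\supseteq\mathsf L_\Sigma$, with $O(\|\Sigma\|)$ rules, whose canonical interpretation extends that of $\mathsf L_\Sigma$ and satisfies the following over every finite universe.*

1. *For each predicate type $\pi$ that is in $\mathrm{Arg}(\Sigma)$ or is the type of a member of $\Sigma$, there is a constant $\mathtt{flag}_\pi:\pi$ such that $\mathtt{flag}_\pi\,\vec r$ is $\mathbf t$ if $\vec r$ is total, and $\mathbf t^*$ otherwise.*
2. *For each predicate type $\pi\in\mathrm{Arg}(\Sigma)$, there is a constant $\mathtt{val}_\pi$ such that $\mathtt{val}_\pi\ulcorner e\urcorner=e$ for every total $e\in[\![\pi]\!]$.*

## 5 The Strong Equivalence Theorem with a Universal Context

We now come to the main result.

**Definition 5.1.** Theories $\Gamma_1,\Gamma_2$ *agree in the context* $\Gamma$ if $\Gamma_1\cup\Gamma$ and $\Gamma_2\cup\Gamma$ have the same equilibrium models. They are *strongly equivalent* if they agree in every theory $\Gamma$.

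**Definition 5.2.** The *universal context* $\mathsf U_\Sigma$ uses fresh constants $u,z:o$ and, for each $p:\pi$ in $\Sigma$, fresh constants $c_p:\pi$ and $h_p,z_p:\pi^\circ$. All of these except $u$ are called *guessed*. The program consists of $\mathsf L_\Sigma$ and the following rules, for all guessed $g$ and all $p\in\Sigma$:
$$\begin{aligned}
g\,\vec Z&\leftarrow\mathtt{nn}(g\,\vec Z)&&\text{(U0)}\\
p\,\vec R&\leftarrow c_p\,\vec R,\ u&&\text{(U1)}\\
p\,\vec R&\leftarrow c_p\,\vec R,\ h_p\,\vec K,\ \mathrm{Above}(u,\vec K,\vec R)&&\text{(U2)}\\
u&\leftarrow z_p\,\vec K,\ p\,\langle\vec K\rangle_u&&\text{(U3)}\\
u&\leftarrow z&&\text{(U4)}
\end{aligned}$$

Intuitively, (U0) guesses a description of an interpretation $I$, and the atom $u$ supplies the value $\mathbf t^*$ that the decoder needs. While $u=\mathbf t^*$, rule (U2) keeps $p$ above $I(p)$. If $p$ exceeds $I(p)$, continuity provides a compact tuple at which it does so. Then (U3) raises $u$ to $\mathbf t$, and (U1) raises every predicate to its collapse. Thus only $I$ and $\widehat I$ remain, and the minimality test for $\widehat I$ reveals whether $I$ is a model. Rule (U4) handles the case $I=\widehat I$.

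**Example 5.1.** Let $p,q:o$, with $I(p)=\mathbf t^*$ and $I(q)=\mathbf t$. The guess for $I$ makes $c_p,c_q,z_p,h_q$ true and the other guessed atoms false. In effect this leaves the fact $q$ and the loop $p\leftarrow u$, $u\leftarrow p$, as in the propositional argument of Lifschitz et al. (2001). □

**Theorem 5.1.** *Let $\Sigma$ be a signature whose constants have order at most $k$, where $k\ge1$. The normal program $\mathsf U_\Sigma$ has $O(\|\Sigma\|)$ rules, has order at most $k$, and is computable from $\Sigma$ in polynomial time. In the continuous semantics, for every universe and all nested programs $\mathsf P_1,\mathsf P_2$ over $\Sigma$, the following are equivalent:*

1. *$\mathsf P_1$ and $\mathsf P_2$ are strongly equivalent.*
2. *They agree in every normal program.*
3. *They agree in $\mathsf U_\Sigma$.*
4. *They have the same models.*

If $\iota$ does not occur in $\Sigma$, then $\mathsf U_\Sigma$ is a $\mathcal{HOL}$ program, so the theorem of Charalambidis et al. (2026) follows. Since $\mathsf U_\Sigma$ does not depend on the universe, the four statements also remain equivalent when each is required over all universes in a given class.

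Two situations call for a weaker criterion than equality of models. The first is that of formulas which are not rules.

**Example 5.2.** For $R:o$, the formula $\forall R\,(R\vee{\sim}R)$ has value $\mathbf t^*$. So the models of $\{{\sim}{\sim}p,\ p\supset\forall R\,(R\vee{\sim}R)\}$ are the interpretations with $p=\mathbf t^*$. None of them is total. The theory is therefore satisfiable, yet strongly equivalent to $\{\bot\}$. □

The second is that of auxiliary predicates, which the context should not touch.

**Example 5.3.** Charalambidis et al. (2026, Section 6) discuss an unfolding step for the definition $\mathsf Q=\{q\,R\leftarrow R,\ q\,R\leftarrow{\sim}R\}$. It turns $\mathsf Q\cup\{p\leftarrow q\,p\}$ into $\mathsf Q\cup\{p\leftarrow p,\ p\leftarrow{\sim}p\}$. These programs are not strongly equivalent: after adding the fact $q\,R\leftarrow$, only the first has an equilibrium model. To justify the step one must exclude contexts that redefine $q$. □

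We treat both situations by adapting the relativized SE-models of Woltran (2004) and Eiter et al. (2007).

**Definition 5.3.** Let $\Gamma$ be a theory over $\Sigma$, and let $\Delta\subseteq\Sigma$ be an *interface*. A *$\Delta$-model* of $\Gamma$ is a pair $(X,M)$ of a $\Delta$-interpretation and a $\Sigma$-interpretation such that:

- $M$ is a total model of $\Gamma$, and no model $J\prec M$ of $\Gamma$ has $J|_\Delta=M|_\Delta$;
- $X=J|_\Delta$ for some model $J\preceq M$ of $\Gamma$.

For $\Delta=\Sigma$, these are the pairs of models $X\preceq M$ with $M$ total.

Total relations need not be crisp, so the context must now be able to impose an arbitrary total relation. We define two variants of $\mathsf U_\Delta$, with all fresh constants outside $\Sigma$. Both have a further guessed constant $g_p:\pi^\circ$ for each $p:\pi$ in $\Delta$. Both add a conjunct, with new local variables $\vec K'$, to the bodies of (U1) and (U2):

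- The nested program $\mathsf U^\forall_\Delta$ adds $g_p\,\vec K'\wedge\forall V\,({\sim}V\vee\mathrm{Above}(V,\vec K',\vec R))$.
- The normal program $\mathsf U^{\mathrm{fin}}_\Delta$ adds $g_p\,\vec K'\wedge\mathrm{Above}(\mathtt{flag}_\pi\,\vec R,\vec K',\vec R)$, and uses the library $\mathsf L^+_\Delta$.

Each has $O(\|\Delta\|)$ rules.

**Theorem 5.2.** *Let $\Gamma_1,\Gamma_2$ be theories over $\Sigma$ and let $\Delta\subseteq\Sigma$. In the continuous semantics, for every universe, the following are equivalent:*

1. *$\Gamma_1$ and $\Gamma_2$ agree in every theory that contains no constant of $\Sigma\setminus\Delta$.*
2. *They agree in $\mathsf U^\forall_\Delta$.*
3. *They have the same $\Delta$-models.*

*If the universe is finite, these are also equivalent to agreement in the normal program $\mathsf U^{\mathrm{fin}}_\Delta$.*

In Example 5.3, take $\Delta=\{p\}$. For both programs, the $\Delta$-models are the pairs $(X,M)$ with $X(p)\in\{\mathbf t^*,\mathbf t\}$, $M(p)=\mathbf t$, and $M(q)$ the relation $\ell$ of Example 4.1. So the unfolding is correct in every context that does not mention $q$.

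## 6 Is Monotonicity Enough over Infinite Universes?

The most literal extension of the semantics of Charalambidis et al. (2026) to individuals is the monotone one. In this section we show that over an infinite universe it makes distinctions that normal contexts cannot observe.

The two semantics have the same domains at orders $0$ and $1$. At order $2$, the continuous relations form a subset of the monotonic ones. It turns out that normal programs of any order produce only continuous second-order relations in their minimal models, which leads to the following result.

**Theorem 6.1.** *Let $\mathsf P_1,\mathsf P_2$ be normal programs of order at most $2$, and let $\Sigma$ be the set of their predicate constants. For every universe, the following are equivalent:*

1. *In the monotone semantics, $\mathsf P_1$ and $\mathsf P_2$ agree in every normal program, of any order.*
2. *In the monotone semantics, they agree in $\mathsf U_\Sigma$.*
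3. *In the continuous semantics, they have the same models.*

For first-order programs, statement 3 is the same as equality of the monotone models. At order two it is not.

**Example 6.1.** Let $\mathtt{top},b:\iota\to o$, let $p:(\iota\to o)\to o$, and let $\mathsf P_1$ be
$$\begin{aligned}
\mathtt{top}\,X&\leftarrow & b\,X&\leftarrow{\sim}(b\,X)\\
\mathtt{add}\,S\,X\,Y&\leftarrow S\,Y & \mathtt{add}\,S\,X\,Y&\leftarrow X\approx Y\\
p\,S&\leftarrow p\,(\mathtt{add}\,S\,X)\qquad & q&\leftarrow p\,b.
\end{aligned}$$
Let $\mathsf P_2=\mathsf P_1\cup\{q\leftarrow p\,\mathtt{top}\}$. A continuous $p$ that is true of $\mathtt{top}$ needs its argument to be fully justified at only finitely many individuals. The recursive rule removes these requirements one at a time, so the extra rule is redundant. A monotonic $p$ can have infinitely many such requirements. □

**Theorem 6.2.** *In the monotone semantics over any infinite universe, the programs of Example 6.1 agree in every normal program but do not have the same models.*

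As with parallel-or in the work of Plotkin (1977), the mismatch can also be removed by enriching the contexts. Replace the two rules for each $\mathtt{above}_\pi$ by
$$\mathtt{above}_\pi\,U\,C\,H\,R\leftarrow\mathtt{same}_\pi\,C\,R\ \wedge\ \forall\vec K\,\big({\sim}(H\,\vec K)\vee R\,\langle\vec K\rangle_U\big).\tag{A}$$

**Theorem 6.3.** *Let the library be modified by (A), so that $\mathsf U_\Sigma$ becomes a nested program. In the monotone semantics, for every universe and at all orders, statements 1, 3 and 4 of Theorem 5.1 are equivalent for nested programs, and statements 1–3 of Theorem 5.2 are equivalent for theories.*

We leave two questions open, both about normal contexts over infinite universes. The first is to characterize agreement in all such contexts in the monotone semantics at orders above two. The second is whether normal contexts suffice in Theorem 5.2.

## References

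Abramsky, S. and Jung, A. 1994. Domain theory. In *Handbook of Logic in Computer Science*, vol. 3. Oxford University Press.

Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S. and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. arXiv:2408.10563.

Charalambidis, A., Chatziagapis, G., Kostopoulos, B. and Rondogiannis, P. 2026. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387.

Charalambidis, A., Handjopoulos, K., Rondogiannis, P. and Wadge, W. W. 2013. Extensional higher-order logic programming. *ACM Transactions on Computational Logic* 14(3).

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv:2507.20251.

Eiter, T., Fink, M. and Woltran, S. 2007. Semantical characterizations and complexity of equivalences in answer set programming. *ACM Transactions on Computational Logic* 8(3).

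Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2(4), 526–541.

Lifschitz, V., Pearce, D. and Valverde, A. 2007. A characterization of strong equivalence for logic programs with variables. In *LPNMR 2007*. Springer.

Pearce, D. 1996. A new logical characterisation of stable models and answer sets. In *NMELP 1996*. Springer.

Plotkin, G. D. 1977. LCF considered as a programming language. *Theoretical Computer Science* 5(3), 223–255.

Woltran, S. 2004. Characterizations for relativized notions of equivalence in answer set programming. In *JELIA 2004*. Springer.

## Appendix A Proofs of Section 3

We use three standard facts about directed-complete partial orders (Abramsky and Jung 1994). The continuous functions between two of them form another one, with directed least upper bounds computed pointwise. Application is continuous. A function on a product is continuous iff its curried form belongs to the corresponding continuous function space.

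**Proof of Lemma 3.1.** (a) We use induction on the type. By the induction hypothesis, every argument tuple lies below its collapse, and comparable tuples are similar. So a set of tuples is closed both upwards and downwards iff it is a union of similarity classes.

The only strict pair of truth values is $\mathbf t^*\prec\mathbf t$. Hence $d$ is monotonic iff $\mathrm{Pos}(d)$ is closed in both directions and $\mathrm{True}(d)$ is upward closed. It is continuous iff, in addition, $\mathrm{True}(d)$ is open. The description of $d\preceq e$ is immediate.

Unions of similarity classes are open. This shows that $\widehat d$ is in the domain, and so is the crisp relation $\chi(S)$ that is true exactly on the tuples whose collapse is in $S$. Pointwise maxima correspond to unions of the sets $\mathrm{Pos}$ and $\mathrm{True}$.

(b) If $d\simeq d'$ and $a\simeq a'$, then both $d\,a$ and $d'a'$ are $\preceq\widehat d\,\widehat a$, so they are similar. Hence expressions have similar values under similar interpretations and states. Now use induction on formulas. A minimum is $\mathbf f$ iff some member is, and a maximum is $\mathbf f$ iff all members are. The value $x\supset y$ is $\mathbf f$ iff $x\ne\mathbf f$ and $y=\mathbf f$.

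(c) Expressions are monotonic because application is. For truth values, $x\preceq y$ iff $x\simeq y$ and $x\le y$. So minima and maxima preserve $\preceq$, and negation is constant on similarity classes. A normal body is obtained from finitely many expressions, each continuous in the state, by a monotonic map on a finite poset. It is therefore continuous.

(d) We show by induction on types that cones of compact elements are open, and that every element is the least upper bound of a directed set of compact elements. Both properties pass to tuples, and the second implies (d). They are trivial for $\iota$.

Let $d$ be a relation. Each finite set $G$ of compact tuples in $\mathrm{True}(d)$ determines a compact $d_G\preceq d$ with $\mathrm{True}(d_G)=\bigcup_{\vec a\in G}{\uparrow}\vec a$; this set is open by the induction hypothesis. The $d_G$ form a directed set, and by (d) for the argument types its least upper bound is $d$.

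If $d$ is compact, then $d=d_G$ for some $G$. Suppose $d$ lies below the least upper bound of a directed set. Each tuple in $G$ is then true in some member of that set. By directedness one member serves for all of $G$, and that member lies above $d$. So ${\uparrow}d$ is open. ∎

**Proof of Lemma 3.2.** We use induction along $q_1,\dots,q_m$. Each stage, and hence $\mathcal A(q_i)$, is in the domain by Lemma 3.1(a,c). The bodies of the rules for $q_i$ are $\le$-monotonic in the value of $q_i$, so the stages increase. A body has finitely many literals and there are finitely many truth values. Its value under $\mathcal A$ in a given state is therefore reached at a finite stage, and is bounded by the head at the next stage. So $\mathcal A$ is a model.

For totality, suppose that $q_i^j$ and the earlier constants are total, and let $\vec d$ be total. The maximum defining $q_i^{j+1}\vec d$ may be taken over crisp values of the local variables. At those values every expression in the body is total, so $q_i^{j+1}\vec d\ne\mathbf t^*$. Thus all stages are total, and so is their maximum.

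For minimality, let $J\preceq\mathcal A$ be a model that agrees with $\mathcal A$ on the earlier constants. Induction on $j$ gives $q_i^j\le J(q_i)$. Hence $J(q_i)=\mathcal A(q_i)$. ∎

## Appendix B Proofs of Section 4

The rules of the library give the following directly.

- $\mathtt{nn}\,x=\widehat x$.
- $\mathtt{same}\,x\,y$ is $\mathbf t$ if $x\simeq y$, and $\mathbf f$ otherwise.
- $\mathtt{some}_\pi\,h=\mathbf f$ iff $\mathrm{supp}(h)=\emptyset$.
- For crisp $\vec k$, $\mathrm{supp}(\mathtt{del}_\pi\,h\,\vec k)=\mathrm{supp}(h)\setminus\{\vec k\}$, since similar crisp elements are equal.

**Lemma B.1.** *If $\mathrm{supp}(h)$ is finite, then $\mathtt{above}_\pi\,v\,c\,h\,r=\mathbf t$ iff $c\simeq r$ and $r\,\langle\vec k\rangle_v=\mathbf t$ for every $\vec k\in\mathrm{supp}(h)$.*

*Proof.* For the "if" direction, use induction on the size of the support. If it is empty, the first rule applies. Otherwise apply the second rule with any $\vec k\in\mathrm{supp}(h)$.

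For the converse, use induction on the stage at which the value $\mathbf t$ appears, for all $h$ at once. If it comes from the first rule, then $c\simeq r$ and the support is empty. If it comes from the second, there is a crisp $\vec k$ such that $r\,\langle\vec k\rangle_v=\mathbf t$ and the previous stage is $\mathbf t$ at $(v,c,\mathtt{del}_\pi\,h\,\vec k,r)$. The induction hypothesis gives $c\simeq r$ and covers the rest of the support. ∎

**Proof of Theorem 4.1.** We use induction on $\rho$. An individual is its own code. Let $\rho=\pi=\vec\rho\to o$. For compact argument tuples $\vec a$, the induction hypothesis gives
$$\langle\ulcorner\vec a\urcorner\rangle_{\mathbf t^*}=\vec a,\qquad \mathrm{Above}(\mathbf t^*,\ulcorner\vec a\urcorner,\vec r)=\mathbf t\iff\vec a\preceq\vec r.\tag{1}$$
By Lemma 3.1(d), there is a set $G$ of compact tuples with $\mathrm{True}(d)=\bigcup_{\vec a\in G}{\uparrow}\vec a$. If $d$ is compact, choose $G$ finite. Put
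$$\ulcorner d\urcorner=(c,h)=\big(\widehat d,\ \chi(\{\ulcorner\vec a\urcorner:\vec a\in G\})\big).$$

Consider $\mathtt{dec}_\pi\,\mathbf t^*\,c\,h\,\vec r$. If $d\,\vec r=\mathbf f$, both bodies are $\mathbf f$. Otherwise the first body is $\mathbf t^*$. In that case, by (1), the second body is $\mathbf t$ at some crisp $\vec k$ iff $\vec a\preceq\vec r$ for some $\vec a\in G$, that is, iff $d\,\vec r=\mathbf t$. This proves statement 1.

If $d$ is compact, Lemma B.1 and (1) show that $\mathtt{above}_\pi\,\mathbf t^*\,c\,h\,r=\mathbf t$ iff $r\simeq d$ and $G\subseteq\mathrm{True}(r)$. Since $\mathrm{True}(r)$ is upward closed, this says $d\preceq r$. ∎

Equation (1) now holds for the argument tuples of every $p\in\Sigma$ as well.

**Proof of Theorem 4.2.** Write $[K_i]$ for $K_i$ if $\rho_i=\iota$, and for $(\mathtt{val}_{\rho_i}K_i)$ otherwise. Add to $\mathsf L_\Sigma$ the rules $\mathtt{lem}\,X\leftarrow X$ and $\mathtt{lem}\,X\leftarrow{\sim}X$, the fact $\mathtt{tot}_\iota\,X\leftarrow$ if $\iota\in\mathrm{Arg}(\Sigma)$, and
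$$\begin{aligned}
\mathtt{flag}_\pi\,\vec R&\leftarrow\mathtt{tot}_{\rho_1}R_1,\dots,\mathtt{tot}_{\rho_n}R_n\\
\mathtt{val}_\pi\,C\,H\,\vec R&\leftarrow\mathtt{dec}_\pi\,(\mathtt{flag}_\pi\,\vec R)\,C\,H\,\vec R\\
\mathtt{full}_\pi\,\vec K&\leftarrow\\
\mathtt{loop}_\pi\,H\,R&\leftarrow{\sim}(\mathtt{some}_\pi\,H)\\
\mathtt{loop}_\pi\,H\,R&\leftarrow\mathtt{lem}(R\,[\vec K]),\ \mathtt{loop}_\pi\,(\mathtt{del}_\pi\,H\,\vec K)\,R\\
\mathtt{tot}_\pi\,R&\leftarrow\mathtt{loop}_\pi\,\mathtt{full}_\pi\,R.
\end{aligned}$$
The first rule is included for all types in statement 1, and the others for the predicate types in $\mathrm{Arg}(\Sigma)$. The program is layered, with the new constants listed last, by increasing length of $\pi$.

We prove both statements by induction on types, together with the claim that $\mathtt{tot}_\rho\,r$ is $\mathbf t$ for total $r$ and $\mathbf t^*$ otherwise. The claim is clear for $\iota$. The claim for the $\rho_i$ gives statement 1 for $\pi=\vec\rho\to o$.

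Let $e\in[\![\pi]\!]$ be total. If $\vec r$ is not total, the flag is $\mathbf t^*$, and Theorem 4.1 gives $\mathtt{val}_\pi\ulcorner e\urcorner\vec r=e\,\vec r$. If $\vec r$ is total, the flag is $\mathbf t$, and monotonicity gives $e\,\vec r\preceq\mathtt{val}_\pi\ulcorner e\urcorner\vec r$. Since $e\,\vec r\neq\mathbf t^*$, equality holds. This proves statement 2.

All supports are finite, and $\mathtt{lem}$ is never $\mathbf f$. Induction on the size of the support shows that $\mathtt{loop}_\pi\,h\,r$ is never $\mathbf f$. The two inductions of Lemma B.1 show that it is $\mathbf t$ iff $r\,[\vec k]\neq\mathbf t^*$ for all $\vec k\in\mathrm{supp}(h)$. As $\vec k$ ranges over all crisp codes, the tuples $[\vec k]$ are total by Lemma 3.2. They include all total tuples, by statement 2 for the $\rho_i$. This proves the claim for $\pi$.

Finally, each type in $\mathrm{Arg}(\Sigma)$ occurs as an argument somewhere inside a type of $\Sigma$. So the sum of $1+n$ over all the types $\rho_1\to\cdots\to\rho_n\to o$ concerned is $O(\|\Sigma\|)$. Each of them contributes $O(1+n)$ rules to $\mathsf L_\Sigma^+$. ∎

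## Appendix C Proofs of Section 5

The following lemma makes precise the claim that the context leaves only two interpretations.

**Lemma C.1.** *Let $\Delta\subseteq\Sigma$, and let $X\preceq Y$ be $\Delta$-interpretations with $Y$ total. Let $\mathsf C$ be $\mathsf U^\forall_\Delta$, or $\mathsf U_\Delta$ if $Y$ is crisp, or $\mathsf U^{\mathrm{fin}}_\Delta$ if $D$ is finite. There is a total assignment $W=W_{X,Y}$ to the constants outside $\Sigma$ with the following property. The pairs $(J,W')\preceq(Y,W)$ that satisfy $\mathsf C$ are $(Y,W)$ and, if $X\ne Y$, exactly one more, whose first component is $X$.*

*Proof.* Let $W$ be canonical on the library. Put $W(u)=\mathbf t$. Let $W(z)$ be $\mathbf t$ if $X=Y$ and $\mathbf f$ otherwise. With $\vec a$ ranging over compact tuples, put
$$\begin{aligned}
W(c_p)&=\widehat{Y(p)}, & W(g_p)&=\chi(\{\ulcorner\vec a\urcorner:Y(p)\,\vec a=\mathbf t\}),\\
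W(h_p)&=\chi(\{\ulcorner\vec a\urcorner:X(p)\,\vec a=\mathbf t\}),\quad & W(z_p)&=\chi(\{\ulcorner\vec a\urcorner:X(p)\,\vec a=\mathbf t^*\}),
\end{aligned}$$
omitting $g_p$ if $\mathsf C=\mathsf U_\Delta$. All other constants outside $\Sigma$ are everywhere $\mathbf f$. By Lemma 3.2, $W$ is total.

*Claim 1: if $(J,W')\preceq(Y,W)$ satisfies $\mathsf C$, then $W'$ and $W$ differ at most at $u$.*

They agree on the library by Lemma 3.2. Rule (U0) then says that each guessed constant is crisp, and similar crisp relations are equal. Nothing lies strictly below an everywhere false relation. This proves the claim. Conversely, every $W'$ that differs from $W$ at most at $u$ satisfies the library and (U0).

Call $c_p\,\vec R$, together with the added conjunct if there is one, the *guard* of (U1) and (U2). Let $\gamma_p(\vec r)$ be its maximum over $\vec K'$ at $\vec R=\vec r$ under $W$. It does not depend on $u$ or on $J$.

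*Claim 2: $\gamma_p(\vec r)\le Y(p)\,\vec r$, with equality whenever $Y(p)\,\vec r=\mathbf t$.*

If $Y(p)\,\vec r=\mathbf f$, the first conjunct is $\mathbf f$. So assume $Y(p)\,\vec r\neq\mathbf f$. It suffices to show that $\gamma_p(\vec r)=\mathbf t$ iff $Y(p)\,\vec r=\mathbf t$.

- For $\mathsf U_\Delta$, this holds because $Y$ is crisp.
- For $\mathsf U^\forall_\Delta$, monotonicity in $V$ shows that the quantified formula has the value $\mathrm{Above}(\mathbf t^*,\vec k',\vec r)$. By (1), $\gamma_p(\vec r)=\mathbf t$ iff $\vec r$ lies above a compact member of $\mathrm{True}(Y(p))$. Lemma 3.1(d) finishes this case.
- For $\mathsf U^{\mathrm{fin}}_\Delta$ and non-total $\vec r$, the flag is $\mathbf t^*$ and the same calculation applies. For total $\vec r$, we have $Y(p)\,\vec r=\mathbf t$ because $Y$ is total. The calculation gives $\mathbf t$ with $\mathbf t^*$ in place of the flag, so $\gamma_p(\vec r)=\mathbf t$ by monotonicity.

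Now let $J\preceq Y$, and let $W'\preceq W$ differ from $W$ at most at $u$.

*Case 1: $W'(u)=\mathbf t$.* By Claim 2, rule (U1) forces $\mathrm{True}(Y(p))\subseteq\mathrm{True}(J(p))$, so $J=Y$. Conversely, $(Y,W)$ satisfies (U1) and (U2), because their bodies are at most $\gamma_p$. It satisfies (U3) and (U4) because their head is $\mathbf t$.

*Case 2: $W'(u)=\mathbf t^*$.* Rule (U4) holds iff $X\neq Y$. The relations $J(p),X(p),Y(p)$ are similar, so the bodies of (U1) and (U2) are $\mathbf f$ wherever $J(p)$ is. The body of (U1) is never $\mathbf t$, so that rule holds.

By (1), Lemma 3.1(d) and Claim 2, the body of (U2) attains $\mathbf t$ exactly at the tuples in $\mathrm{True}(X(p))$. So (U2) holds iff $X(p)\preceq J(p)$.

By (1), rule (U3) holds iff there is no compact $\vec a$ with $X(p)\,\vec a=\mathbf t^*$ and $J(p)\,\vec a=\mathbf t$. Equivalently, every compact member of $\mathrm{True}(J(p))$ is in $\mathrm{True}(X(p))$. By Lemma 3.1(d), this means $J(p)\preceq X(p)$.

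Thus in this case $\mathsf C$ is satisfied iff $X\neq Y$ and $J=X$. ∎

**Proof of Theorem 5.1.** The rules of the library were counted in the proof of Theorem 4.2, and (U0)–(U4) add $O(\|\Sigma\|)$ more. Each rule has $O(\|\Sigma\|)$ symbols. The length of $\pi^\circ$ is at most quadratic in that of $\pi$, since it contains one copy of each nested argument type occurring in $\pi$. So the construction takes polynomial time.

By induction, $\pi^\circ$ has the same order as $\pi$. Each variable of $\mathsf U_\Sigma$, and each argument of one of its constants, has type $o$, a type in $\mathrm{Arg}(\Sigma)$, or a type $\pi^\circ$ with $\pi\in\mathrm{Arg}(\Sigma)$. These types have order less than $k$, so $\mathsf U_\Sigma$ has order at most $k$.

The implications $4\Rightarrow1\Rightarrow2\Rightarrow3$ are immediate. For $3\Rightarrow4$, let $\mathsf P$ be any nested program over $\Sigma$. We show that the equilibrium models of $\mathsf P\cup\mathsf U_\Sigma$ determine the models of $\mathsf P$.

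First, if $I$ is a model of $\mathsf P$, then so is $\widehat I$. Indeed, suppose a body is not $\mathbf f$ under $\widehat I$ in some state. By Lemma 3.1(b) it is not $\mathbf f$ under $I$. So the head is not $\mathbf f$ under $I$, and is $\mathbf t$ under $\widehat I$.

For a $\Sigma$-interpretation $I$, apply Lemma C.1 with $\Delta=\Sigma$ and $\mathsf C=\mathsf U_\Sigma$, and put $\mathcal M_I=(\widehat I,W_{I,\widehat I})$. This interpretation is total and does not depend on $\mathsf P$. The lemma gives:

- if $I$ is crisp, $\mathcal M_I$ is an equilibrium model of $\mathsf P\cup\mathsf U_\Sigma$ iff $I$ is a model of $\mathsf P$;
- otherwise, $\mathcal M_I$ is an equilibrium model of $\mathsf P\cup\mathsf U_\Sigma$ iff $\widehat I$ is a model of $\mathsf P$ and $I$ is not.

The first item determines the crisp models. By closure under collapse, a non-crisp $I$ is a model of $\mathsf P$ iff $\mathcal M_{\widehat I}$ is an equilibrium model of $\mathsf P\cup\mathsf U_\Sigma$ and $\mathcal M_I$ is not. ∎

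**Proof of Theorem 5.2.** Let $\mathsf C$ be $\mathsf U^\forall_\Delta$ or, when $D$ is finite, either of $\mathsf U^\forall_\Delta$ and $\mathsf U^{\mathrm{fin}}_\Delta$. Statement 1 implies agreement in $\mathsf C$.

Assume agreement in $\mathsf C$. Let $M$ be a total $\Sigma$-interpretation, let $Y=M|_\Delta$, and let $X\preceq Y$. By Lemma C.1, $(M,W_{X,Y})$ is an equilibrium model of $\Gamma_i\cup\mathsf C$ iff both of the following hold:

- $(Y,M)$ is a $\Delta$-model of $\Gamma_i$;
- $X=Y$, or $(X,M)$ is not a $\Delta$-model of $\Gamma_i$.

Taking $X=Y$ shows that the two theories have the same $\Delta$-models of the form $(Y,M)$. If $(Y,M)$ is a $\Delta$-model of both, taking $X\prec Y$ shows that they have the same $\Delta$-models $(X,M)$. Otherwise neither has a $\Delta$-model with second component $M$. This proves statement 3.

Assume statement 3, and let $\Gamma$ contain no constant of $\Sigma\setminus\Delta$. Write a total interpretation as $(M,W)$, where $M$ is its part on $\Sigma$, and put $Y=M|_\Delta$. A strictly smaller interpretation either differs from it only on $\Sigma\setminus\Delta$, or differs from it somewhere else. Hence $(M,W)$ is an equilibrium model of $\Gamma_i\cup\Gamma$ iff both of the following hold:

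- $(Y,M)$ is a $\Delta$-model of $\Gamma_i$, and $(Y,W)$ satisfies $\Gamma$;
- there is no $(X,W')\prec(Y,W)$ satisfying $\Gamma$ such that $(X,M)$ is a $\Delta$-model of $\Gamma_i$.

These conditions depend on $\Gamma_i$ only through its $\Delta$-models, which proves statement 1. ∎

## Appendix D Proofs of Section 6

We compare the two semantics by a logical relation. The projection used below is that of Charalambidis et al. (2026, Appendix D), extended to individuals.

**Lemma D.1.** *Let $\mathsf P$ be a normal program of any order. Its $\preceq$-minimal models in the two semantics are in bijection, and corresponding models agree on all constants of order at most $2$. If $\mathsf P$ has order at most $2$, it has the same equilibrium models in both semantics, once everywhere false relations are identified.*

*Proof.* Consider the classical hierarchy of all two-valued relations over $D$. In either semantics, define a map $d\mapsto d^\flat$ onto this hierarchy by induction on types. It is the identity on individuals, and $d^\flat(\vec r^{\,\flat})$ is true iff $d\,\vec r\ne\mathbf f$. By Lemma 3.1(a), the map is well defined and onto, and its fibres are the similarity classes. It commutes with application. So a normal body is not $\mathbf f$ iff it is classically true under the projected interpretation and state. In particular, every model of $\mathsf P$ projects to a classical model.

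Fix a classical model $N$ of $\mathsf P$. In either semantics, the interpretations with projection $N$ form a complete lattice under $\preceq$. Nonempty joins are pointwise maxima, and the least element $\bot_N$ takes only the values $\mathbf f$ and $\mathbf t^*$.

For $I$ in this lattice, let $\Phi(I)(p)\,\vec d$ be the maximum of $\bot_N(p)\,\vec d$ and of the values under $I$ of the bodies for $p$ at $\vec d$, over all values of the local variables. By Lemma 3.1(a,c), and because $N$ is a classical model, $\Phi$ is a monotonic operator on the lattice. The models of $\mathsf P$ in the lattice are the $I$ with $\Phi(I)\preceq I$. So there is a least one, reached by transfinite iteration of $\Phi$ from $\bot_N$. Comparable interpretations have the same projection. Hence the minimal models of $\mathsf P$ are exactly these least models, one for each $N$. This gives the bijection.

Define a relation $\lhd$ between elements of the monotone and the continuous semantics. On individuals it is equality. For relations,
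$$d\lhd e\iff d^\flat=e^\flat\ \text{ and }\ d\,\vec a=e\,\vec b\ \text{ whenever }\vec a\lhd\vec b.$$
It is preserved by application and by pointwise maxima. Crisp elements with the same projection are related, and so are the two versions of $\bot_N$.

Suppose $I\lhd I'$ and $\vec d\lhd\vec e$. In computing $\Phi(I)(p)\,\vec d$ and $\Phi(I')(p)\,\vec e$ we may restrict the local variables to crisp values. These correspond bijectively through their projections, and corresponding values are related. The bodies therefore take the same values, so $\Phi(I)\lhd\Phi(I')$. By transfinite induction, the two least models are related.

At orders $0$ and $1$ the domains coincide and $\lhd$ is equality. So related elements of order $2$ are equal as functions. This proves the first assertion.

For the second, totality of a constant of order at most $2$ is tested on the same arguments in both semantics. A constant that does not occur in $\mathsf P$ keeps its value from $\bot_N$, which is total iff it is everywhere $\mathbf f$. So corresponding minimal models are either both non-total, or both total and equal on all constants under the stated identification. ∎

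**Proof of Theorem 6.1.** The implication $1\Rightarrow2$ is immediate. The programs $\mathsf P_i\cup\mathsf U_\Sigma$ have order at most $2$, so $2\Rightarrow3$ follows from Lemma D.1 and Theorem 5.1.

Assume statement 3. Let $\mathsf P$ be a normal program, and let $M$ be a minimal model of $\mathsf P_1\cup\mathsf P$ in the monotone semantics. By Lemma D.1, $M|_\Sigma$ is continuous. The variables of $\mathsf P_1$ and $\mathsf P_2$ have order at most $1$, so they range over the same sets in both semantics. Hence statement 3 shows that $M$ is a model of $\mathsf P_2\cup\mathsf P$.

Let $M'\preceq M$ be the least model of $\mathsf P_2\cup\mathsf P$ with the same projection, as in the proof of Lemma D.1. By the symmetric argument, $M'$ is a model of $\mathsf P_1\cup\mathsf P$, so $M'=M$. By symmetry the two unions have the same minimal models, and hence the same equilibrium models. ∎

**Proof of Theorem 6.2.** Both programs have order $2$. By Theorem 6.1, they agree in every normal program if every continuous model of $\mathsf P_1$ satisfies $q\leftarrow p\,\mathtt{top}$. Fix such a model, and identify constants with their values.

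The relation $\mathtt{top}$ is everywhere $\mathbf t$, and $b$ is nowhere $\mathbf f$. Thus $b\preceq\mathtt{top}$, and $p\,b\preceq p\,\mathtt{top}$. If $p\,\mathtt{top}\ne\mathbf t$, then $p\,\mathtt{top}=p\,b\le q$.

Suppose $p\,\mathtt{top}=\mathbf t$. For finite $E\subseteq D$, let $b_E$ be $b$ raised to $\mathbf t$ on $E$. These relations form a directed set with least upper bound $\mathtt{top}$. So $p\,b_E=\mathbf t$ for some $E=\{x_1,\dots,x_m\}$. Put $s_0=b$ and $s_i=\mathtt{add}\,s_{i-1}\,x_i$. The rules for $\mathtt{add}$ give $s_{i-1}\le s_i$ and $s_i\,x_i=\mathbf t$. Hence $b_E\preceq s_m$, and $p\,s_m=\mathbf t$. The last two rules of $\mathsf P_1$ now give
$$q\ \ge\ p\,s_0\ \ge\ \cdots\ \ge\ p\,s_m=\mathbf t.$$

It remains to separate the monotone models. Let $\mathtt{top}$ be everywhere $\mathbf t$, let $b$ be everywhere $\mathbf t^*$, and let $q=\mathbf t^*$. Let $\mathtt{add}\,s\,x$ be $s$ with its value at $x$ changed to $\mathbf t$. Let $p\,s=\mathbf t$ if $s$ is $\mathbf t$ at all but finitely many individuals, and $p\,s=\mathbf t^*$ otherwise.

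These relations are monotonic, and $p\,(\mathtt{add}\,s\,x)=p\,s$. Since $D$ is infinite, $p\,b=\mathbf t^*$. So this is a model of $\mathsf P_1$. It is not a model of $\mathsf P_2$, because $p\,\mathtt{top}=\mathbf t$. ∎

**Proof of Theorem 6.3.** In the monotone semantics, read "open" as "upward closed" and declare *every* element compact. Lemma 3.1(a–c) holds, and (d) becomes trivial.

The rules for $\mathtt{dec}$ use $C$ and $H$ only under $\mathtt{nn}$. So $\langle\vec k\rangle_v$ depends only on the collapse of $\vec k$, and the same is true of ${\sim}(h\,\vec k)$. The quantifier in (A) may therefore be restricted to crisp $\vec k$. This has two consequences.

First, Lemma 3.2 holds for the modified library, with the same construction. Rule (A) is not recursive, and its body is monotonic by Lemma 3.1(c). At total arguments its body is a minimum of values in $\{\mathbf f,\mathbf t\}$, which gives totality.

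Second, the equivalence in Lemma B.1 now holds for every $h$, directly from (A).

The proof of Theorem 4.1 uses the finiteness of $G$ only to apply Lemma B.1. Taking $G=\mathrm{True}(d)$, it now yields (1) for all tuples. For the contexts $\mathsf U_\Delta$ and $\mathsf U^\forall_\Delta$, Lemma C.1 and the equivalence arguments of Appendix C use only Lemmas 3.1 and 3.2 and equation (1). They therefore give the implications $4\Rightarrow1\Rightarrow3\Rightarrow4$ of Theorem 5.1, and $1\Rightarrow2\Rightarrow3\Rightarrow1$ of Theorem 5.2. ∎
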